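\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}

\title{Potential Functions with Several Double Wells and Their Optimization in the $n$-dimensional Real Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of a quadratic function and $m$ double well terms is minimized over $\R^n$. For $m=1$, Fang, Gao, Lin, Sheu and Xing showed that the canonical dual has no gap, that the dual of the dual is a convex reformulation, and that the global minimizers form a point or a sphere. A duality gap can occur as soon as $m=2$. For every $m$, we construct an explicit dual pair of semidefinite programs of size $(n+1)^{O(m)}$ which is exact on every instance that is bounded below. The dual of the dual yields a point in each connected component of the set of global minimizers. The construction also covers quadratic programs with any fixed number of quadratic constraints and a nonempty bounded optimal set, without a constraint qualification. For generic data we prove that the gradient sum-of-squares relaxation is already exact at order $2m+1$, whatever the dimension. For two wells of full rank, we determine which finite sets occur as the set of optimal strains.
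\end{abstract}

\noindent{\bf Key Words:} Double well potential, Hidden convexity, Non-convex quadratic programming, Polynomial optimization, Semidefinite programming.

\section{Introduction}

This paper concerns the {\it multiple well potential problem}
\begin{equation}\label{MWP}
(\mathrm{MWP}):\qquad P_0=\inf_{x\in\R^n}\Big\{\Pi(x)=q_0(x)+\frac12\sum_{i=1}^m q_i(x)^2\Big\},
\end{equation}
where $m\ge1$ and
\begin{equation}\label{wells}
q_0(x)=\frac12x^TAx-f^Tx,\qquad q_i(x)=\frac12\|B_ix-c_i\|^2-d_i .
\end{equation}
Here $A$ is real symmetric and each $B_i$ is a real matrix with $n$ columns. We call each term $\frac12q_i^2$ a {\it well}, and $q(x)=(q_1(x),\dots,q_m(x))$ the {\it strain} at $x$. The set of global minimizers is denoted by $\cM$.

The model comes from the Ginzburg-Landau functional, whose finite difference approximation has one well for each grid point. Fang, Gao, Lin, Sheu and Xing \cite{FGLSX} merged these wells into a single one and solved the case $m=1$. They proved that the canonical dual has no gap and that, after a change of variables, $\cM$ is a point or a sphere (their Section 3 and Theorem 1). They also proved that the dual of the dual is a convex program from which a global minimizer can be recovered (their Theorem 2). Local extrema for $m=1$ are treated in \cite{XSFX}.

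For $m\ge2$ the canonical dual still gives a sufficient optimality condition \cite{GW}, but it can have a gap; see Example 1. Convex reformulations are known under diagonal or sign structure \cite{BT,CD}. For the related quadratic programs, Xia's survey \cite{Xia} lists as open problems a convex reformulation for two quadratic constraints, and for a ball with any fixed number of linear cuts. There are algorithms that run in polynomial time for fixed $m$ \cite{GP,Bien}, but they are not convex programs.

A general source of convex duals is the gradient relaxation of Nie, Demmel and Sturmfels \cite{NDS}. When the minimum is attained, it is exact at some finite order \cite{Nie}. Hua and Qu \cite{HQ} bound this order by $2n$ for a quartic whose gradient has no complex zero at infinity. That bound gives a program of exponential size. Its hypothesis also fails for (\ref{MWP}) whenever $n>m$, because the quadratic parts of $q_1,\dots,q_m$ then have a common nonzero complex root.

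Our aim is to extend both theorems of \cite{FGLSX} beyond a single well. The main result is Theorem \ref{main}. For every $m$, it gives a dual and a dual of the dual of size $(n+1)^{O(m)}$ which are exact whenever (MWP) is bounded below. No genericity is assumed, and the coefficients of both programs are fixed polynomials of degree at most two in the data. Corollary \ref{qcqp} transfers the result to quadratic programs with $m$ quadratic constraints.

Two further results precede it. Theorem \ref{generic} shows that for generic data the gradient relaxation itself is exact at order $2m+1$. Theorem \ref{shape} describes $\cM$ for two wells. The optimal strain is then no longer unique; the optimal strains lie on a decreasing convex curve, and every finite strictly convex chain occurs.

\section{Space reduction and a normal form}

The space reduction of \cite{FGLSX} carries over to (\ref{wells}). Write $x=y+z$ with $y\in\bigcap_i\ker B_i$ and $z$ in the orthogonal complement. The strain depends only on $z$, and $\Pi$ is quadratic in $y$ with a constant Hessian. If $P_0>-\infty$, the minimum over $y$ is attained at an affine function of $z$. Substituting it leaves a problem of the same form, up to a constant, whose quartic part is positive definite. Hence
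\begin{equation}\label{attain}
\text{under (\ref{wells}),}\qquad P_0>-\infty\ \Longrightarrow\ \cM\neq\emptyset .
\end{equation}
From now on, except in Theorem \ref{shape}, $q_0,\dots,q_m$ may be arbitrary polynomials of degree at most two. Their coefficients are called the {\it data}.

The canonical dual problem is $\sup_{\sigma\in\R^m}\inf_x\Xi(x,\sigma)$, where
\[
\Xi(x,\sigma)=q_0(x)+\sigma\cdot q(x)-\tfrac12\|\sigma\|^2=\Pi(x)-\tfrac12\|q(x)-\sigma\|^2 .
\]
Let $G(\sigma)$ be the Hessian of $\Xi(\cdot,\sigma)$. If $x^*\in\cM$ and $\sigma=q(x^*)$, then $x^*$ is a critical point of $\Xi(\cdot,\sigma)$. As in \cite{XSFX}, this gives
\begin{equation}\label{expand}
\Pi(x)-P_0=\tfrac12(x-x^*)^TG(\sigma)(x-x^*)+\tfrac12\|q(x)-\sigma\|^2 .
\end{equation}

Our duals rest on a normal form modulo the gradient of $\Pi$. Let $\cP_d$ be the space of polynomials in $x$ of degree at most $d$. Let $\cB$ be the set of monomials that involve at most $m$ variables, each with exponent at most $2$. Then $\cB\subset\cP_{2m}$ and
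\[
\delta:=|\cB|=\sum_{k=0}^m2^k\binom nk\le(2n+1)^m .
\]
Data with entries in a field containing $\R$ are called {\it regular} if, over that field,
\begin{itemize}
\item[(R1)] for every $d$, each $p\in\cP_d$ can be written as $b+\sum_jh_j\partial_j\Pi$ with $b\in\spn\cB$ and $\deg h_j\le\max\{d-1,2m\}$;
\item[(R2)] $\cB$ is linearly independent modulo the ideal $\langle\nabla\Pi\rangle$.
\end{itemize}
We shall use the {\it model data}
\[
\hat q_0=\frac12\sum_{j=1}^nj^mx_j^2,\qquad \hat q_i=\frac12\sum_{j=1}^nj^{\,i-1}x_j^2\quad(i=1,\dots,m).
\]

\begin{pro}\label{normal}
There is a real polynomial $\Theta$ in the data, nonzero at the model data, such that all data with $\Theta\ne0$ are regular.
\end{pro}

\begin{proof}
Treat $\sigma_1,\dots,\sigma_m$ as variables. Let $U(a,w)$ be the span of the monomials $x^\beta\sigma^\gamma$ with $|\beta|\le a$ and $|\beta|+2|\gamma|\le w$. Put
\[
E_j=\partial_jq_0+\sum_i\sigma_i\partial_jq_i\in U(1,3),\qquad F_i=q_i-\sigma_i\in U(2,2).
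\]
With $k=2m+1$, consider the linear map
\begin{equation}\label{map}
\begin{gathered}
\spn\cB\oplus U(k-1,k-1)^n\oplus U(k-2,k)^m\longrightarrow U(k,k+2),\\
(b,h,h')\longmapsto b+\sum_jh_jE_j+\sum_ih'_iF_i .
\end{gathered}
\end{equation}

{\it Step 1: the map is onto at the model data.} Let $v_j=(1,j,\dots,j^{m-1})$ and $\Gamma_{jl}=v_j\cdot v_l$. At the model data,
\[
E_j=(j^m+v_j\cdot\sigma)x_j,\qquad F=\frac12\sum_lx_l^2v_l-\sigma .
\]
Write $\equiv$ for equality modulo the multiples of $E_j$ and $F_i$ allowed in (\ref{map}).

In a monomial of $U(k,k+2)$ with $|\beta|\le k-2$, a factor $\sigma_i$ may be replaced by $\hat q_i$. This applies to every monomial with $|\gamma|\ge2$. It is therefore enough to treat $\tau x^\beta$ with $\tau\in\{1,\sigma_1,\dots,\sigma_m\}$ and $|\beta|\le k$. Let $T$ be the support of $\beta$. For $j\in T$ we have $(j^m+v_j\cdot\sigma)x^\beta\equiv0$. Since Vandermonde matrices are invertible,
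\begin{equation}\label{vdm}
\tau x^\beta\equiv0\ \text{ if }|T|>m,\qquad \tau x^\beta\equiv\text{const}\cdot x^\beta\ \text{ if }|T|=m .
\end{equation}

Suppose that $|T|\le m$ and $\beta_r\ge3$ for some $r$. The monomial $\mu=\tau x^\beta/x_r^2$ lies in $U(k-2,k)$ and is divisible by $x_j$ for each $j\in T$. Hence
\[
\frac12\sum_l\Gamma_{jl}\,x_l^2\mu\equiv(v_j\cdot\sigma)\mu\equiv-j^m\mu\qquad(j\in T).
\]
The Gram matrix $\Gamma_{TT}$ is invertible. So $\tau x^\beta=x_r^2\mu$ is congruent to a combination of $\mu$, which has lower degree, and of the $x_l^2\mu$ with $l\notin T$, which have the same degree and larger support. By induction and (\ref{vdm}), $\tau x^\beta$ is congruent to an element of $\tau\spn\cB$.

This settles $\tau=1$ and leaves the monomials $\sigma_ix^\beta$ with $x^\beta\in\cB$. If $|T|=m$, use (\ref{vdm}). If $|T|<m$, then $|\beta|\le k-2$, and replacing $\sigma_i$ by $\hat q_i$ returns us to $\tau=1$.

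{\it Step 2: condition (R1).} Let $\Theta$ be a maximal minor of (\ref{map}) that is nonzero at the model data. If $\Theta\neq0$, the map is onto. Substituting $\sigma=q(x)$ gives (R1) for $d\le2m+1$. Multiplying by one variable at a time gives it for larger $d$. By Cramer's rule we also obtain linear maps $M_1,\dots,M_n$ of $\spn\cB$ with $M_jb-x_jb\in\langle\nabla\Pi\rangle$, whose entries are polynomials in the data divided by $\Theta$.

{\it Step 3: the model has $\delta$ nondegenerate complex critical points.} With $y_l=x_l^2/2$ and $\alpha_j=j^m$, the model gradient is $\partial_j\Pi=x_j(\alpha+\Gamma y)_j$. For index sets with $|T|=|T'|+1\le m+1$, the Cauchy-Binet formula gives
\begin{equation}\label{CB}
\det[\,\Gamma_{TT'}\mid\alpha_T\,]=\sum_I\det(j^{\,i})_{j\in T,\ i\in I\cup\{m\}}\ \det(l^{\,i})_{l\in T',\ i\in I}>0 .
\end{equation}
Here $I$ runs over the subsets of $\{0,\dots,m-1\}$ of size $|T'|$, and each factor is a generalized Vandermonde determinant with positive nodes.

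For $|T|\le m$, put $y_T=-\Gamma_{TT}^{-1}\alpha_T$ and $y_j=0$ for $j\notin T$. By (\ref{CB}) and Cramer's rule, $y_j\ne0$ for $j\in T$. By (\ref{CB}) and the Schur complement formula, $(\alpha+\Gamma y)_j\neq0$ for $j\notin T$. We obtain $2^{|T|}$ critical points with support $T$. At each of them the Hessian $\Diag(\alpha+\Gamma y)+\Diag(x)\Gamma\Diag(x)$ is block diagonal with invertible blocks.

{\it Step 4: condition (R2).} These $\delta$ points persist for all real data near the model. For such data $\R[x]/\langle\nabla\Pi\rangle$ has dimension at least $\delta$, so the spanning set $\cB$ is a basis. Consequently
\[
M_iM_j=M_jM_i,\qquad(\partial_j\Pi)(M)=0,\qquad b(M)1=b\quad(b\in\cB).
\]
These are rational identities in the data which hold on an open set. They therefore hold whenever $\Theta\ne0$, over any extension field. The map $p\mapsto p(M)1$ then annihilates $\langle\nabla\Pi\rangle$ and fixes $\spn\cB$, which proves (R2).
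\end{proof}

Degree bounds independent of $n$ are known for the critical points of generic quadratic equality constrained problems \cite{FSS}. Proposition \ref{normal} is a counterpart for (\ref{MWP}), with an explicit regular instance.

We close the section with two standard facts. The first underlies the exactness results of Parrilo and Laurent for finite varieties; see \cite{Lau07}.

\begin{lem}\label{atoms}
Let $\Lambda$ be a linear functional on a finite-dimensional commutative real algebra with unit, and suppose $\Lambda(a^2)\ge0$ for all $a$. Then $\Lambda$ is a nonnegative combination of algebra homomorphisms to $\R$.
\end{lem}

\begin{proof}
The null space of the form $\langle a,b\rangle=\Lambda(ab)$ is an ideal. On the quotient, the multiplication operators are self-adjoint and commute. Expand $\Lambda(a)=\langle a\cdot1,1\rangle$ in a common orthonormal eigenbasis.
\end{proof}

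\begin{lem}\label{duality}
Let $W$ and $J$ be subspaces of a finite-dimensional space $\cV$ of polynomials, with $1\in W$, and let $\cQ\subset W$ be a convex cone containing $0$. Call $L\in\cV^*$ admissible if $L\ge0$ on $\cQ$ and $L=0$ on $J$. Suppose that every admissible $L$ with $L(1)\le0$ vanishes on $W$. Then, for $p\in W$,
\[
\sup\{t: p-t\in\cQ+J\}=\inf\{L(p): L\text{ admissible},\ L(1)=1\}.
\]
\end{lem}

\begin{proof}
The inequality $\le$ is clear. Suppose $p-t\notin\cQ+(J\cap W)$. Separation gives a nonzero $L\in W^*$ which is nonnegative on this cone and has $L(p-t)\le0$. It vanishes on $J\cap W$, so it extends to an admissible functional. By hypothesis $L(1)>0$. After scaling, we see that the infimum is at most $t$.
\end{proof}

\section{Global minimum solutions to the (MWP) problem}

The gradient relaxation of order $k$ from \cite{NDS} is the semidefinite program
\[
(D_k)\qquad\sup\Big\{t:\ \Pi-t=\omega+\sum_jh_j\partial_j\Pi,\ \ h_j\in\cP_{2k-3}\Big\},
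\]
where $\omega$ is a sum of squares of elements of $\cP_k$. Its value is at most $P_0$ when $\cM\ne\emptyset$.

\begin{thm}\label{generic}
Suppose that the data are regular and $\cM\neq\emptyset$. Then $(D_{2m+1})$ has the value $P_0$, even if only squares of elements of $\spn\cB$ are allowed. In the conic dual of this program, the optimal functionals, restricted to $\cP_{4m}$, are exactly the convex combinations of evaluations at points of $\cM$.
\end{thm}

\begin{proof}
In Lemma \ref{duality}, take $\cV=\cP_{4m+2}$, $W=\cP_{4m}$ and $J=\sum_j\cP_{4m-1}\partial_j\Pi$. Let $\cQ$ consist of the sums of squares from $\spn\cB$.

Let $L$ be admissible. By (R1) and (R2), for $p\in\cP_{4m}$ the value $L(p)$ depends only on the class of $p$ in $\R[x]/\langle\nabla\Pi\rangle$. Every class has a representative in $\spn\cB$, so the induced functional is nonnegative on all squares. By Lemma \ref{atoms}, $L|_W$ is a nonnegative combination of evaluations at real critical points, with total weight $L(1)$. Conversely, every such combination is admissible. Since $\Pi\in W$ and all points of $\cM$ are critical, Lemma \ref{duality} gives both assertions.
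\end{proof}

Thus one semidefinite block of order $\delta$ suffices outside the hypersurface $\Theta=0$. Example 2 shows that the order $2m+1$ is optimal for regular data up to a constant factor. Data that are not regular will be handled in Section 4.

We next ask what replaces the point or sphere of \cite[Theorem 1]{FGLSX}. Let $\Sigma=q(\cM)$ be the set of {\it optimal strains}, and let $\cM_\sigma=\{x\in\cM:q(x)=\sigma\}$. A subset of $\R^2$ is a {\it convex chain} if it is the graph of a strictly decreasing function on a subset of $\R$, and if
\begin{equation}\label{chain}
\det(\sigma^2-\sigma^1,\sigma^3-\sigma^2)\ge0
\end{equation}
for any three of its points taken from left to right. The chain is {\it strictly convex} if (\ref{chain}) is always strict.

\begin{thm}\label{shape}
Let $m=2$, and let the data have the form (\ref{wells}) with $B_1$ and $B_2$ of full column rank.
\begin{itemize}
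\item[(a)] $\Sigma$ is a convex chain. If it contains three collinear points, it contains the segment they span.
\item[(b)] Let $x^*\in\cM$ and $\sigma=q(x^*)$. Then $\cM_\sigma=\{x\in x^*+\ker G(\sigma):q(x)=\sigma\}$. If $G(\sigma)\succeq0$, then $\cM=\cM_\sigma$. Otherwise $\cM_\sigma$ is a point or the boundary of an ellipsoid in an affine subspace.
\item[(c)] Every strictly convex chain of $N\ge2$ points is the set $\Sigma$ of such a problem in dimension $N-1$ with exactly $N$ global minimizers.
\end{itemize}
In particular, a finite set with at least two points is a set of optimal strains if and only if it is a strictly convex chain.
\end{thm}

\begin{proof}
Let $x^1,x^2,\dots$ be finitely many distinct global minimizers with strains $\sigma^k$. The vectors $\eta_{kl}=\big(\frac12\|B_i(x^k-x^l)\|^2\big)_{i=1,2}$, $k\ne l$, have positive entries. Formula (\ref{expand}) with $x^*=x^k$ and $x=x^l$ reads
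\begin{equation}\label{pair}
\tfrac12(x^k-x^l)^TA(x^k-x^l)+\sigma^k\cdot\eta_{kl}+\tfrac12\|\sigma^k-\sigma^l\|^2=0 .
\end{equation}
Exchanging $k$ and $l$ gives $(\sigma^k-\sigma^l)\cdot\eta_{kl}=0$. Hence $\Sigma$ is the graph of a strictly decreasing function.

For $\sum_kt_k=1$, put $x(t)=\sum t_kx^k$, $\xi(t)=\sum t_k\sigma^k$ and $\Delta(t)=\sum_{k<l}t_kt_l\eta_{kl}$. A quadratic function $p$ with quadratic part $p_2$ satisfies
\[
p(x(t))=\sum_kt_kp(x^k)-\sum_{k<l}t_kt_l\,p_2(x^k-x^l).
\]
In particular $q(x(t))=\xi(t)-\Delta(t)$. Applying the same rule to $q_0(x(t))$ and $\frac12\|\xi(t)\|^2$, and using (\ref{pair}), we obtain
\begin{equation}\label{bary}
\Pi(x(t))-P_0=\sum_{k<l}t_kt_l\,(\sigma^k-\xi(t))\cdot\eta_{kl}+\tfrac12\|\Delta(t)\|^2 .
\end{equation}

(a) Take three minimizers with distinct strains, ordered from left to right. They are affinely independent, since a quartic in one variable has at most two global minimizers. Let $R(a,b)=(-b,a)$. For $k<l$ we have $\eta_{kl}=\gamma_{kl}R(\sigma^l-\sigma^k)$ with $\gamma_{kl}>0$.

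The vector $t=(\gamma_{23},-\gamma_{13},\gamma_{12})$ satisfies $\Delta(t)=0$. Its entries have a nonzero sum, because
\begin{equation}\label{negdef}
\Delta_i(t)=-\tfrac12\Big\|B_i\sum_kt_kx^k\Big\|^2<0\qquad\text{if }t\neq0\text{ and }\sum_kt_k=0 .
\end{equation}
Scale $t$ so that the sum is $1$. As $\Delta(t)=0$, we may replace $\xi(t)$ by $\sigma^1$ in (\ref{bary}). This yields
\[
0\le\Pi(x(t))-P_0=-t_2t_3\gamma_{23}\det(\sigma^2-\sigma^1,\sigma^3-\sigma^2).
\]
Since $t_2t_3<0$, (\ref{chain}) follows.

If the three strains are collinear, the sum in (\ref{bary}) vanishes identically and $\Delta_2$ is a multiple of $\Delta_1$. By (\ref{negdef}), the equation $\Delta=0$ then defines an ellipse in the plane $\sum t_k=1$. It passes through the three unit vectors and parametrizes global minimizers. Their strains $\xi(t)$ form a connected subset of the line, which contains the segment.

(b) Let $Y=x^*+\ker G(\sigma)$. Every point of $\cM_\sigma$ is critical for $\Xi(\cdot,\sigma)$ and so lies in $Y$. The first two assertions now follow from (\ref{expand}).

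Suppose $y^TG(\sigma)y<0$ for some $y$. If $q|_Y$ had rank two at a point of $\cM_\sigma$, the implicit function theorem would give $x'\in Y$ and $s\neq0$ with $q(x'+sy)=\sigma$. Then (\ref{expand}) would give $\Pi(x'+sy)<P_0$. So each $x\in\cM_\sigma$ is a critical point of $\mu_x\cdot q|_Y$ for some $\mu_x\ne0$.

If $x\neq x'$ both lie in $\cM_\sigma$, then $\mu_x$ and $\mu_{x'}$ are orthogonal to the positive vector $(\|B_i(x-x')\|^2)_{i=1,2}$. Hence, unless $\cM_\sigma$ is a point, one vector $\mu$ with $\mu_2\neq0$ serves for all of $\cM_\sigma$. The critical set $Y'$ of $\mu\cdot q|_Y$ is an affine subspace on which $\mu\cdot q=\mu\cdot\sigma$. Therefore $\cM_\sigma=\{x\in Y':q_1(x)=\sigma_1\}$.

(c) We read (\ref{bary}) backwards. List the chain as $\sigma^1,\dots,\sigma^N$ from left to right. For $t\in\R^N$ and $\sigma\in\R^2$, define $\xi(t)=\sum t_k\sigma^k$ and
\[
\Delta(t)=\sum_{k<l}t_kt_lR(\sigma^l-\sigma^k),\qquad H_\sigma(t)=-\sum_{k<l}t_kt_l\det(\sigma^k-\sigma,\sigma^l-\sigma).
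\]
Then $H_\sigma=H_0-\sigma\cdot\Delta$. On the hyperplane $\sum t_k=1$, and for $\kappa>0$, put $q=\xi-\kappa\Delta$ and $q_0=\kappa H_0-\frac12\|\xi\|^2$. This gives
\begin{equation}\label{fletcher}
\Pi/\kappa=H_0-\xi\cdot\Delta+\tfrac\kappa2\|\Delta\|^2,
\end{equation}
an exact penalty function of Fletcher's type \cite{Fle}. For $\theta_1<\dots<\theta_r$ and $\sum T_i=0$,
\begin{equation}\label{energy}
-\sum_{i<j}T_iT_j|\theta_i-\theta_j|=\sum_{j<r}(\theta_{j+1}-\theta_j)(T_1+\dots+T_j)^2,
\end{equation}
which is positive unless $T=0$. Hence $q_1$ and $q_2$ are strictly convex, and up to a constant in $q_0$ the data have the required form. At the unit vector $e_k$ we have $\Pi=0$ and $q=\sigma^k$. It remains to show that $\Pi>0$ elsewhere for large $\kappa$. For $N=2$ this is clear, since $\Pi=\frac12\kappa^2\|\Delta\|^2$.

Let $N\ge3$. The points $\sigma^k$ are the vertices of a convex polygon in counterclockwise order. Let $\nu$ be a unit vector, and let $k$ minimize $\nu\cdot\sigma^k$. Put $v_i=\sigma^i-\sigma^k$, $a_i=\nu\cdot v_i\ge0$, $\tilde t_i=\mathrm{sign}(i-k)\,t_i$ and $\ell_{k,\nu}(t)=\sum_ia_i\tilde t_i$. We claim that
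\begin{equation}\label{claim}
\ell_{k,\nu}(t)=0\ \Longrightarrow\ H_{\sigma^k}(t)\ge0,\text{ with equality only if all }a_it_i=0 .
\end{equation}
Indeed, the cyclic order gives $H_{\sigma^k}(t)=-\sum_{i<j}\tilde t_i\tilde t_j|\det(v_i,v_j)|$. At most one index $j\ne k$ has $a_j=0$, and its terms add up to $-\tilde t_j\|v_j\|\ell_{k,\nu}(t)=0$. For $a_i>0$, write $v_i=a_i(\nu+\theta_iR\nu)$. The $\theta_i$ are distinct and $|\det(v_i,v_j)|=a_ia_j|\theta_i-\theta_j|$. So (\ref{energy}) with $T_i=a_i\tilde t_i$ proves (\ref{claim}).

Now rotate $\nu$ once counterclockwise, starting from the inner normal of the edge $[\sigma^N,\sigma^1]$. The index $k$ runs through $1,\dots,N$. At each change of index $\ell_{k,\nu}=\ell_{k+1,\nu}$, and at the end $\ell_{N,\nu}=-\ell_{1,\nu}$. By continuity, every $t$ satisfies $\ell_{k,\nu}(t)=0$ for some $(k,\nu)$. If $\Delta(t)=0$, it follows that $H_0(t)=H_{\sigma^k}(t)\ge0$. Equality forces $t$ to have at most two nonzero entries, and then $\Delta(t)=0$ forces it to be one of the $e_j$.

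Near $e_k$, write $t=e_k+\tau$ with $\sum\tau_i=0$. Then (\ref{fletcher}) equals
\[
H_{\sigma^k}(\tau)-(\xi(t)-\sigma^k)\cdot\Delta(t)+\tfrac\kappa2\|\Delta(t)\|^2,
\]
and the linear part of $\Delta$ is $R\sum_i\tilde\tau_iv_i$. Choose $\nu$ so that $k$ is the only minimizer. By (\ref{claim}), $H_{\sigma^k}$ is positive definite on the kernel of this linear part. So $e_k$ is a strict local minimizer for some $\kappa_0>0$, which we take to be the same for all $k$. As (\ref{fletcher}) is nondecreasing in $\kappa$, it is positive on fixed punctured open neighborhoods of the $e_k$ for all $\kappa\ge\kappa_0$. Outside these neighborhoods, the sets $\{\Pi\le0\}$ are compact and decrease with $\kappa$. Their intersection is empty by the preceding paragraph, so one of them is empty.
\end{proof}

Convex sets of multipliers also arise in the topological study of three quadrics without a common real zero; see \cite{BD} and the work of Agrachev cited there. That picture suggested Theorem \ref{shape}, although the proof does not use it.

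\section{Dual of the dual problem}

We now drop the regularity assumption. The data are joined to the model data by a formal parameter $\eps$, and the limit $\eps\to0$ is expressed by linear constraints. Infinitesimal deformations, separating linear forms and limits of characteristic polynomials are established tools of symbolic computation, and we borrow them from Grigoriev and Pasechnik \cite[Section 2]{GP}. Here they serve to analyze a single convex program.

Fix $g\in\cP_2$, which is used to break ties. Define
\[
q_0^\eps=(1-\eps^2)(q_0+\eps g)+\eps^2\hat q_0,\qquad q_i^\eps=(1-\eps^2)q_i+\eps^2\hat q_i\quad(i\ge1),
\]
and let $\Pi_\eps$ be the corresponding potential. It has degree at most $4$ in $\eps$, and
\begin{equation}\label{first}
\Pi_\eps=\Pi+\eps g+O(\eps^2).
\end{equation}

For $s=1,\dots,n\delta^2$, let $u_s(x)=\sum_js^{j-1}x_j$ and introduce a new variable $w_s$. Let $\phi$ range over the monomials in $\cP_4$. Let $\cH_d$ be the space of real polynomials $h(X,Y)$ of degree at most $d$ in each variable. We define three objects.
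\begin{itemize}
\item $\cV$ is the span of the monomials $w_s^a\phi^bx^\beta$ with $a,b\le3\delta+1$ and $|\beta|\le2m+6$.
\item $\cQ\subset\cV$ is the convex cone generated by the squares $h(w_s,\phi)^2$ with $h\in\cH_\delta$.
\item $\cE\subset\cV[\eps]$ is the finite list of the polynomials
\[
w_s^a\phi^bx^\beta\,\partial_j\Pi_\eps,\qquad w_s^a\phi^bx^\beta\,(w_s-u_s),\qquad a,b\le3\delta,\quad|\beta|\le2m+3 .
\]
\end{itemize}
Put $K=4\dim\cV$. The dual problem is
\[
(D^*)\qquad\sup\Big\{t:\ \eps^K(\Pi-t-\omega)\equiv\sum_{e\in\cE}\lambda_e(\eps)\,e\pmod{\eps^{K+1}},\ \ \omega\in\cQ\Big\},
\]
where the $\lambda_e$ are real polynomials of degree at most $K$. The dual of the dual has the variables $L_0,\dots,L_K\in\cV^*$:
\[
(P^{dd})\qquad
\begin{array}{rl}
\min&L_0(\Pi)\\[2pt]
\text{s.t.}&L_0(1)=1,\qquad L_0\ge0\ \text{ on }\cQ,\\[2pt]
&\sum_{k=0}^K\eps^kL_k(e)\equiv0\pmod{\eps^{K+1}},\quad e\in\cE .
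\end{array}
\]
Here $L_k$ acts on each coefficient of a polynomial in $\eps$.

No numerical value is given to $\eps$; each congruence is a finite system of linear equations. The condition on $\cQ$ consists of $n\delta^2\binom{n+4}{4}$ linear matrix inequalities of order $(\delta+1)^2$. Both problems are therefore semidefinite programs of size $(n+1)^{O(m)}$. Their coefficients are polynomials of degree at most two in the data and the coefficients of $g$, and these polynomials depend only on $n$ and $m$.

\begin{thm}\label{main}
For arbitrary $q_0,\dots,q_m,g\in\cP_2$, there is a set $Z$ of at most $\delta$ real critical points of $\Pi$ with the following properties.
\begin{itemize}
\item[(a)] The restrictions $L_0|_{\cP_4}$ of the feasible solutions of $(P^{dd})$ are exactly the convex combinations of evaluations at points of $Z$.
\item[(b)] If $C$ is a connected component of $\cM$ and $\arg\min_Cg$ is nonempty and compact, then $Z$ meets $\arg\min_Cg$.
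\item[(c)] If $g=\|x\|^2$ and $\cM\ne\emptyset$, then $(D^*)$ and $(P^{dd})$ both have the value $P_0$. The optimal restrictions $L_0|_{\cP_4}$ form a polytope whose vertices are evaluations at global minimizers, with at least one in every connected component of $\cM$.
\end{itemize}
\end{thm}

By (\ref{attain}), part (c) applies to every instance of (\ref{MWP})--(\ref{wells}) that is bounded below. At a vertex, the minimizer is $(L_0(x_1),\dots,L_0(x_n))$. If $\cM$ is finite, all of it is obtained in this way.

\begin{proof}
{\it Step 1: the linear constraints.} Let $J$ be the space of those $p\in\cV$ for which $\eps^Kp$ is congruent modulo $\eps^{K+1}$ to an $\R[\eps]$-combination of $\cE$. The constraint of $(D^*)$ is then $\Pi-t\in\cQ+J$.

Every linear functional on $\cV[\eps]/\eps^{K+1}\cV[\eps]$ sends $p$ to the coefficient of $\eps^K$ in $\sum_k\eps^kL_k(p)$, for suitable $L_0,\dots,L_K$. It acts on $\eps^K\cV$ as $L_0$. It annihilates all $\eps^ie$ exactly when the congruences in $(P^{dd})$ hold. Hence $L_0$ can be completed to a solution of these congruences if and only if $L_0=0$ on $J$.

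We shall use the following property:
\begin{equation}\label{sat}
\text{if $p(\eps)\in\cV[[\eps]]$ is an $\R(\eps)$-combination of $\cE$, then $p(0)\in J$.}
\end{equation}
To prove it, take the Smith normal form over $\R[[\eps]]$ of the matrix with columns $\cE$. If its rank is $r$, the $\R[[\eps]]$-span of $\cE$ has a basis $\eps^{k_1}f_1,\dots,\eps^{k_r}f_r$, where $f_1,\dots,f_r$ are part of a basis of $\cV[[\eps]]$. The sum $\sum k_i$ is the least order of a nonzero $r\times r$ minor. These minors are polynomials of degree at most $4r\le K$, so every $k_i\le K$. Now $p(\eps)$ is an $\R[[\eps]]$-combination of $f_1,\dots,f_r$. Thus $\eps^Kp(\eps)$ is an $\R[[\eps]]$-combination of $\cE$, and reduction modulo $\eps^{K+1}$ gives (\ref{sat}).

{\it Step 2: the set $Z$.} At $\eps=1$ the deformed data are the model data. By Proposition \ref{normal}, they are regular over the field $\R(\eps)$. So $\cA=\R(\eps)[x]/\langle\nabla\Pi_\eps\rangle$ has the basis $\cB$.

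Let $\cX$ be the set of zeros of $\nabla\Pi_\eps$ over the algebraically closed field of complex Puiseux series. Then $|\cX|\le\delta$. Call a series, or a vector of series, {\it bounded} if it has no negative powers of $\eps$, and write $\lim$ for its constant term in that case. Put
\[
Z_\C=\{\lim\zeta:\zeta\in\cX\text{ bounded}\},\qquad Z=Z_\C\cap\R^n .
\]
The set $Z_\C$ consists of critical points of $\Pi$ and is closed under complex conjugation.

For $p\in\R[x]$, the characteristic polynomial of multiplication by $p$ on $\cA$ is a product of factors $T-p(\zeta)$ with $\zeta\in\cX$. Multiply it by the power of $\eps$ that makes the least order of its coefficients zero. Call the result $\chi_p$, and let $\chi_p^0\in\R[T]$ be its value at $\eps=0$. Then $\chi^0_p\neq0$ and $\deg\chi_p^0\le\delta$. By the Cayley-Hamilton theorem, $\chi_p(p)=0$ in $\cA$. If we divide each factor with unbounded $p(\zeta)$ by $p(\zeta)$ and pass to the limit, we find that
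\begin{equation}\label{roots}
\text{every root of $\chi_p^0$ equals $\lim p(\zeta)$ for some $\zeta\in\cX$ with $p(\zeta)$ bounded.}
\end{equation}

Say that a real linear form $u$ {\it separates} a finite set $S\subset\C^n$ if $u$ is injective on $S$ and $u(\zeta)$ is unbounded for every unbounded $\zeta\in\cX$. It suffices that $u$ be nonzero on the differences of distinct points of $S$ and on the leading coefficient vectors of the unbounded $\zeta$. For $S=Z_\C$ there are at most $\delta^2$ such vectors, and each excludes $u_s$ for at most $n-1$ values of $s$. Hence some $u_{s_0}$ separates $Z_\C$.

{\it Step 3: polynomials in $J$.} Fix $s$ and $\phi$. We claim that for $a,b\le3\delta$ and $p\in\spn\cB$, the polynomial $w_s^a\phi^bp$ is congruent to an element of $\spn\cB$ modulo the span of $\cE$. All spans in this step are over $\R(\eps)$.

We use induction on $a+b$. If $a\ge1$, replace $w_sp$ by $u_sp$ and reduce $u_sp$ by (R1). If $a=0$ and $b\ge1$, reduce $\phi p\in\cP_{2m+4}$ by (R1). The multipliers have degree at most $2m+3$, as $\cE$ allows, and $a+b$ drops by one. This proves the claim. Substituting $w_s=u_s$ shows that the resulting element of $\spn\cB$ represents $u_s^a\phi^bp$ in $\cA$.

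Let $\alpha,\tau\in\R$ and $h\in\cH_{2\delta}$. The polynomial $\chi_{\alpha u_s+\tau\phi}(\alpha w_s+\tau\phi)\,h(w_s,\phi)$ is a combination of the $w_s^a\phi^b$ with $a,b\le3\delta$. It becomes zero in $\cA$ when $w_s=u_s$. By the claim and (R2), it lies in the span of $\cE$. So (\ref{sat}) gives
\begin{equation}\label{rel}
\chi^0_{\alpha u_s+\tau\phi}(\alpha w_s+\tau\phi)\,h(w_s,\phi)\in J .
\end{equation}

{\it Step 4: proof of (a).} Let $L\in\cV^*$ be nonnegative on $\cQ$ and zero on $J$. For fixed $s$ and $\phi$, put $\Lambda(h)=L(h(w_s,\phi))$ for $h\in\cH_{2\delta}$. By (\ref{rel}) and division with remainder, $\Lambda(h)$ depends only on the class of $h$ in
\[
\R[X,Y]/\langle\chi^0_{u_s}(X),\chi^0_\phi(Y)\rangle .
\]
Every class has a representative in $\cH_\delta$, so the induced functional is nonnegative on squares. By Lemma \ref{atoms}, $\Lambda$ is integration against a finitely supported positive measure on $\R^2$ of mass $L(1)$.

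Let $(c,c')$ be an atom of this measure. For each real $\tau$, (\ref{rel}) shows that $\Lambda$ vanishes on $\chi^0_{u_s+\tau\phi}(X+\tau Y)^2$. By (\ref{roots}),
\[
c+\tau c'=\lim\,(u_s+\tau\phi)(\zeta)\qquad\text{for some }\zeta\in\cX .
\]
Since $\cX$ is finite, one $\zeta$ serves for two values of $\tau$. For this $\zeta$, both $u_s(\zeta)$ and $\phi(\zeta)$ are bounded, with limits $c$ and $c'$.

Now take $s=s_0$. Then $\zeta$ itself is bounded. Its limit $z\in Z_\C$ satisfies $u_{s_0}(z)=c=u_{s_0}(\bar z)$, so $z=\bar z$. Thus every atom has the form $(u_{s_0}(z),\phi(z))$ with $z\in Z$.

Let $p_z$ be the Lagrange polynomial of degree less than $\delta$ which is $1$ at $u_{s_0}(z)$ and $0$ on the rest of $u_{s_0}(Z)$. The weight belonging to $z$ is $\pi_z=L(p_z(w_{s_0}))$, and this does not depend on $\phi$. Therefore $L(\phi)=\sum_z\pi_z\phi(z)$ for all monomials $\phi\in\cP_4$, with $\pi_z\ge0$ and $\sum_z\pi_z=L(1)$.

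Conversely, let $z=\lim\zeta\in Z$. Every $e\in\cE$ vanishes at $x=\zeta$, $w_s=u_s(\zeta)$. For $p\in J$, substitute these bounded series into the congruence defining $J$, divide by $\eps^K$, and take constant terms. We find that $p$ vanishes at $x=z$, $w_s=u_s(z)$. By Step 1, evaluation at this point is a feasible $L_0$.

{\it Step 5: proof of (b).} The real algebraic set $\cM$ has finitely many connected components, all closed. Choose a compact neighborhood $\Omega$ of $C_g=\arg\min_Cg$ that meets no other component. For real $\eps>0$, let $x_\eps$ minimize $\Pi_\eps$ over $\Omega$. By (\ref{first}),
\[
\Pi(x_\eps)+\eps g(x_\eps)\le P_0+\eps\min_Cg+O(\eps^2).
\]
Since $\Pi(x_\eps)\ge P_0$, a subsequence converges as $\eps\to0$ to some $\bar x\in C_g$. Along it, $x_\eps$ is eventually interior to $\Omega$, and so is critical for $\Pi_\eps$.

Choose a real linear form $u$ that separates $Z_\C\cup\{\bar x\}$. The relation $\chi_u(u)\in\langle\nabla\Pi_\eps\rangle$ can be specialized at all but finitely many real $\eps$. Hence $\chi_u(u(x_\eps))=0$ for small $\eps$ in the subsequence, and so $\chi_u^0(u(\bar x))=0$. By (\ref{roots}) and the choice of $u$, $\bar x\in Z$.

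{\it Step 6: proof of (c).} For $g=\|x\|^2$, part (b) applies to every component of $\cM$. By (a), $(P^{dd})$ has the value $P_0$, and its optimal restrictions are the convex combinations of evaluations on $Z\cap\cM$. The evaluation at each such $z$ is a vertex, being the only minimizer of $L_0(\|x-z\|^2)$.

Finally, let $W$ be the span of all $h(w_s,\phi)$ with $h\in\cH_{2\delta}$. It contains $\cQ$ and $\cP_4$. The measures in Step 4 have mass $L(1)$, so $L(1)\le0$ implies $L=0$ on $W$. Lemma \ref{duality} shows that $(D^*)$ has the value $P_0$ as well.
\end{proof}

In particular, $\cM$ has at most $\delta$ components. For $m=2r$ and $n=r\ell$, a sum of $r$ potentials from Theorem \ref{shape}(c) in disjoint variables has $(\ell+1)^r$ isolated global minimizers. So the exponent in this count must grow linearly with $m$.

The freedom in choosing $g$ lets us treat constraints.

\begin{cor}\label{qcqp}
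Consider the minimization of a quadratic function on $\R^n$ subject to $m$ quadratic equalities or weak inequalities. If its optimal set is nonempty and bounded, it has an exact semidefinite reformulation of size $(n+m)^{O(m)}$, whose coefficients are polynomials of degree at most two in those of the problem.
\end{cor}

\begin{proof}
Add the square of a slack variable to each inequality. The problem becomes $\min\{g(x):q(x)=0\}$ in at most $n+m$ variables, with a nonempty compact optimal set. Take $q_0=0$, so that $\cM$ is the feasible set. Minimize $L_0(g)$ subject to the constraints of $(P^{dd})$ and $L_0(\Pi)=0$.

By Theorem \ref{main}(a), the feasible restrictions $L_0|_{\cP_4}$ are the convex combinations of evaluations on $Z\cap\cM$. By (b), applied to a component that contains an optimal solution, $Z\cap\cM$ contains an optimal solution. The two values therefore agree, and each vertex of the optimal polytope is the evaluation at an optimal solution.
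\end{proof}

No convexity or constraint qualification is needed. The corollary includes the trust-region subproblem with any fixed number of additional linear or quadratic constraints; compare \cite[Section 5]{Xia}. The constraints of the reformulation depend on the objective, so it does not describe the lifted convex hull of the whole feasible set.

\section{Numerical examples}

The examples are small enough to be checked by hand.

\medskip\noindent{\bf Example 1 (A canonical duality gap).} Let $m=n=2$ and
\[
q_0=7x_1x_2-\tfrac52(x_1^2+x_2^2),\quad q_1=2x_1^2+x_2^2-3x_1+x_2,\quad q_2=x_1^2+2x_2^2+x_1-3x_2 .
\]
This is the construction of Theorem \ref{shape}(c) with $\kappa=1$. With $a=x_1^2-x_1$ and $b=x_2^2-x_2$,
\[
\Pi=3x_1^2x_2^2+\tfrac52(a^2+b^2)+ab .
\]
Hence $P_0=0$ and $\cM=\{(1,0),(0,0),(0,1)\}$. The strains $(-1,2)$, $(0,0)$, $(2,-1)$ form a strictly convex chain.

At $\sigma=(2,2)$ we have $\Xi=\frac72(x_1+x_2)^2-4(x_1+x_2)-4$, whose minimum is $-36/7$. For any $\sigma$, the average of $\Xi(\cdot,\sigma)$ over the two points $\frac17(2\pm\sqrt{38},\,2\mp\sqrt{38})$ is $-\frac{36}7-\frac12\|\sigma-(2,2)\|^2$. So the canonical dual value is $-36/7$. By Theorem \ref{main}, $(D^*)$ and $(P^{dd})$ have the value $0$, and the optimal polytope is a triangle.

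\medskip\noindent{\bf Example 2 (The order must grow with $m$).} Let $n=m\ge5$ be odd, $q_i=x_i^2-1$ and $q_0=(\sum_ix_i)^2$. The data are regular, because $\partial_j\Pi$ is $2x_j^3$ plus linear terms. Since $\Pi$ is coercive and has no zero, $P_0>0$.

By a theorem of Grigoriev \cite{Gri} (see also \cite{Lau03}), there is a linear functional $L$ on $\R[x]/\langle x_1^2-1,\dots,x_m^2-1\rangle$ with $L(1)=1$ such that
\[
L\Big(h\sum_ix_i\Big)=0\ \text{ for }\deg h<m,\qquad L(h^2)\ge0\ \text{ for }\deg h\le\frac{m-1}2 .
\]
Then $L(\Pi)=0$, and $L(h\,\partial_j\Pi)=0$ for $\deg h<m$. So $(D_k)$ has value at most $0$ for $2\le k\le(m-1)/2$. The order $2m+1$ in Theorem \ref{generic} is therefore optimal up to a constant factor.

\medskip\noindent{\bf Example 3 (The Mexican hat).} Take $\Pi=\frac12(\frac12x_1^2+\frac12x_2^2-38)^2$ from \cite{FGLSX}. Here $\cM$ is a circle, so the data are not regular. With $g=\|x\|^2$,
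\[
\partial_j\Pi_\eps=x_j\Big(\tfrac12\|x\|^2-(38-2\eps)(1-\eps^2)+j\eps^2\Big),\qquad j=1,2 .
\]
The set $Z$ consists of the origin and the four points $(\pm\sqrt{76},0)$, $(0,\pm\sqrt{76})$, in agreement with $\delta=5$. The optimal polytope of $(P^{dd})$ has these four points as its vertices.

\section{Conclusions}

Zero duality gap and hidden convexity are not confined to a single double well. For every fixed number of wells, an explicit pair of semidefinite programs of polynomial size is exact on all instances that are bounded below. For generic data the ordinary gradient relaxation of order $2m+1$ is enough. For two wells of full rank, the single optimal strain of \cite{FGLSX} is replaced by a convex chain.

The programs of Section 4 are large and need not be strictly feasible, and we do not claim a faster algorithm than that of \cite{GP}. We have not determined whether $(D_k)$ is exact for all data at an order depending only on $m$, nor which sets of optimal strains occur for $m\ge3$.

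\end{document}
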